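# Which graphs can a Hopfield network remember robustly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillar and Tran found Hopfield networks, with one neuron for each pair of $v$ vertices, that recover every clique of size $v/2$ from random noise. It has since been shown that, in the absence of noise, the isomorphism class of any graph can be stored. Here, we determine which classes can be stored robustly. We allow arbitrary weights and give a necessary and sufficient condition for recall in one pass of the dynamics. Essentially, the endpoint degrees of every edge must sum to more than those of every non-edge, by a margin of order $\sqrt{v\ln v}$. We also find how many memories are possible. The largest family of $d$-uniform hypergraphs that is closed under relabeling and recalled in one pass has $\Theta(v/\ln v)^{\frac12\binom{v}{d-1}}$ members. For graphs this is $v^{v/2+o(v)}$, against fewer than $2^v$ cliques. For iterated parallel updates, with no limit on time, we show that a network can robustly store the class of a dense graph only if that graph is a threshold graph.

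**Introduction.** A Hopfield network [1] stores binary patterns as fixed points of a linear threshold dynamics. Hillar and Tran [2] identified the neurons with the possible edges of a graph and stored all cliques of size $v/2$, tolerating any rate of independent bit flips below $1/2$. Their first step was to average over relabelings of the vertices, which reduces the noiseless storage problem to three parameters. Hillar, Chan, Taubman, and Rolnick [3] extended the construction to hypergraphs and obtained $2^{\Omega(n^{1-\epsilon})}$ robust memories on $n$ neurons. More recently, Murray, Chan, Karhadkar, and Hillar [4] proved that every isomorphism class of graphs consists of memories of some three-parameter network. Their theorem does not address noise.

This leaves open what is special about cliques. Which other graphs can be stored robustly together with all their relabelings, and how many at once? It is not evident that three parameters still suffice, since an average of networks that correct errors need not correct errors.

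In this letter, we answer these questions for recall in one pass, which is how the networks of [2] are proved to work. We then extend the main obstruction to iterated parallel dynamics. To our knowledge, these are the first matching upper and lower bounds for robust storage of isomorphism classes. Without closure under relabeling, larger counts are known: $2^{\Omega(n/\ln n)}$ in one pass [5], and $2^{\Omega(n)}$ at small noise rates [6]. Our bounds therefore also measure the cost of treating all vertices alike.

**Background.** Fix $d\ge2$ and put $n=\binom vd$ and $r=\binom v{d-1}$. The neurons are the $d$-subsets $e$ of $\{1,\dots,v\}$. A state $s\in\{\pm1\}^n$ is a hypergraph, with $s_e=+1$ when $e$ is present. Graphs are the case $d=2$. We call the empty and complete hypergraphs *trivial*, and call a family *closed* if it is a union of isomorphism classes.

A network consists of a symmetric matrix $J$ with zero diagonal and a threshold vector $\theta$. For $t\in\mathbb R^n$, write
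$$h(t)=Jt-\theta .$$
Updating neuron $e$ in state $t$ sets it to $+1$ if $h_e(t)>0$ and to $-1$ otherwise. This is the $0/1$ model of [2] after a change of thresholds. A *memory* is a state that no update changes.

A network is *invariant* if its thresholds are equal and $J_{ef}$ depends only on $|e\cap f|$. For graphs these are the three-parameter networks, with weight $x$ between edges that share a vertex and weight $y$ between disjoint edges.

The *$p$-corruption* of a state flips each bit independently with probability $p\in(0,1/2)$. We write $\rho=1-2p$. A *pass* updates every neuron once, either in parallel or one at a time in a uniformly random order. In the second case, probabilities are taken over both the noise and the order. All our one-pass statements hold for both kinds of pass.

Consider a sequence of networks with families of memories $X_v$. Its *one-pass index* is the supremum of those $p$ for which one pass recovers each member of $X_v$ from its $p$-corruption with probability tending to $1$, uniformly over $X_v$.

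**Results.** We begin with an example. In the *majority network*, each edge follows the majority of the $2(v-2)$ edges that share a vertex with it. Up to lower-order terms, this is the limit as $p\to1/2$ of the clique networks in [2].

Let $v=(2k+1)L$. Give $L$ vertices the label $0$, and give $2L$ vertices each of the labels $1,\dots,k$. Join two vertices when their labels sum to more than $k$. A vertex with label $\ell$ has degree $2L\ell$ or $2L\ell-1$. Hence the endpoint degrees sum to at least $v+L-2$ on edges and to at most $v-L$ on non-edges.

Corruption multiplies the expected input of each neuron by $\rho$ and adds fluctuations of order $\sqrt v$. For $L$ of order $\sqrt v\ln v$, one pass therefore restores every copy of this graph at any $p<1/2$ (Lemma 2 in the Supplementary Info). The number of copies is
$$\frac{v!}{L!\,(2L)!^{\,k}}=v^{v/2-o(v)} .$$

The example suggests two statistics. For a nontrivial graph $G$, put $w(ij)=\deg i+\deg j$. Let $w_+$ be the least value of $w$ on an edge and $w_-$ its greatest value on a non-edge. The *gap* of $G$ is
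$$\Delta=w_+-w_- .$$
A graph with positive gap is a threshold graph [7], meaning that its edges are the pairs whose vertex weights sum to more than a fixed number. For such a graph, the *offset* $\Gamma$ is the distance from $v-1$ to the interval $[w_-,w_+]$. Finally, let $M$ be the number of edges minus the number of non-edges.

**Theorem 1.** *Let $G_v$ be a sequence of nontrivial graphs on $v$ vertices. Some sequence of Hopfield networks stores their isomorphism classes with positive one-pass index if and only if*
$$\Delta=\Omega(\sqrt{v\ln v})\qquad\text{and}\qquad \Gamma/\Delta\le O(1)+o(|M|/v).$$
*One-pass index $1/2$ is attainable if and only if*
$$\Delta/\sqrt{v\ln v}\to\infty\qquad\text{and}\qquad \Gamma/\Delta=o(1+|M|/v).$$
*In both cases, three-parameter networks suffice.*

Since $\Gamma\le v$, the condition on the offset follows from the condition on the gap whenever $|M|\ge v^{3/2}$. It matters only at edge densities very close to $1/2$.

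For example, a $k$-clique with $2\le k<v$ has gap $k-1$, and it has either $\Gamma=0$ or $|M|=\Omega(v^2)$. So the $k$-cliques can be stored with positive one-pass index exactly when $k=\Omega(\sqrt{v\ln v})$. This is the size at which a hidden clique becomes visible in the degrees [8], and no choice of weights lowers it.

We next count memories. The example works because degree is a linear function of label. For hypergraphs, we arrange this by labeling the $(d-1)$-sets at random, using a distribution whose $(d-1)$-fold convolution is constant on the relevant range. The resulting families are optimal.

**Theorem 2.** *Fix $d\ge2$ and $0<p<1/2$. Let $N(v,\epsilon)$ be the largest size of a closed family of memories of a Hopfield network, each recovered from its $p$-corruption in one pass with probability at least $1-\epsilon$. There are constants $C_1,C_2,\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$ and all large $v$,*
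$$\left(\frac{C_1v}{\ln v}\right)^{r/2}\le N(v,\epsilon)\le\left(\frac{C_2v}{\ln v}\right)^{r/2}.$$
*Moreover, there is a sequence of invariant networks storing closed families of $v^{(1/2-o(1))r}$ hypergraphs with one-pass index $1/2$.*

In terms of the number of neurons,
$$\ln N\sim\frac{n^{1-1/d}\ln n}{2\,(d!)^{1/d}} ,$$
whatever the noise rate.

Both converses rest on one observation. A network that usually succeeds cannot be made to fail often by a slight bias in the noise. This yields inequalities that are linear in the weights, and linear inequalities survive the averaging of [2]. Applied to the Lyapunov function for parallel dynamics [9], the same idea needs no bound on the running time.

**Theorem 3.** *Fix $0<p<1/2$ and $\delta>0$. There are constants $C,\epsilon>0$ such that the following hold for large $v$. Call a memory robust if iterated parallel updates reach it from its $p$-corruption with probability at least $1-\epsilon$.*

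*(a) Let $G$ have at least $\delta v^{3/2}$ edges and at least $\delta v^{3/2}$ non-edges. If every copy of $G$ is a robust memory of some Hopfield network, then $G$ has positive gap.*

*(b) In a three-parameter network, every nontrivial robust memory has positive gap, and there are at most $(Cv)^{v/2}$ robust memories.*

**Discussion.** Although every isomorphism class can be memorized [4], very few can be denoised. Theorems 1 and 3 exclude almost all graphs, all Paley graphs, and the complete bipartite graph $K_{v/2,v/2}$. The last case shows that the obstruction differs from the one found for permutations in [2], where the corrupted patterns are themselves indistinguishable. There are half as many copies of $K_{v/2,v/2}$ as there are cliques of size $v/2$, and their minimum distance is twice as large.

Two cases remain open. The first is Theorem 3(a) for graphs with $o(v^{3/2})$ edges or non-edges. The second is asynchronous dynamics run for many passes, where our constructions apply but our converses do not. In that setting, Lemma 1(c) below bounds the number of nontrivial memories by $v^v$ when $y\le 2x$. This range contains the majority network and the sparsely-connected networks of [2], and for it the best exponent is thus known within a factor of two.

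---

# Supplementary Info

Throughout, $d$ and $p$ are fixed, implied constants may depend on them, and $v$ is large. We write $z_-=\max(-z,0)$. We use the following standard bounds [10, 11].

- **Bernstein.** A sum of independent centered terms, each bounded by $2$ in absolute value and with total variance at most $V$, exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+4z/3))$.
- **Hoeffding.** A sum of $m$ independent $\pm1$ variables deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2m)}$.
- **Efron–Stein.** A function of $m$ independent variables, each of which can change it by at most $z$, has variance at most $mz^2/2$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW).** The empirical distribution function of $m$ i.i.d. variables is everywhere within $z/\sqrt m$ of its mean, except with probability at most $2e^{-2z^2}$.

We generate the random update order from independent uniform times $\tau_e\in(0,1)$. Given a memory $s$ and an input $t$, let $t^{(\tau)}$ agree with $s$ at the neurons with $\tau_f\le\tau$ and with $t$ elsewhere. By induction along the order, an asynchronous pass returns $s$ if and only if each neuron $e$ is updated correctly from $t^{(\tau_e)}$. For a parallel pass, replace $t^{(\tau_e)}$ by $t^{(0)}=t$.

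## I. Invariant networks

For a set $S$ of vertices, define
$$D_S(t)=\sum_{e\supseteq S}t_e,\qquad M(t)=D_\emptyset(t),\qquad W_e(t)=\sum_{S\subset e,\ |S|=d-1}D_S(t).$$
Consider an invariant network, with $J_{ef}=\omega_{|e\cap f|}$ and $\omega_d=0$. We write $\theta$ for its common threshold, $\sigma$ for the Euclidean norm of a row of $J$, and $R$ for a row sum. Put $b_j=\sum_{i\le j}(-1)^{j-i}\binom ji\omega_i$. Then $\omega_i=\sum_j\binom ij b_j$, and so
$$h_e(t)=\sum_{S\subseteq e}b_{|S|}D_S(t)-\theta. \tag{1}$$
We abbreviate $a=b_{d-1}$ and $c=b_d$. The weight $\omega_i$ occurs $\binom di\binom{v-d}{d-i}$ times in a row, whence
$$a=\omega_{d-1}+O(\sigma/v),\qquad |a|,\ |c|=O(\sigma/\sqrt v). \tag{2}$$

For graphs, $a=x-y$ and $c=y-2x=-2a-y$, and (1) reads
$$h_e(t)=aW_e(t)+yM(t)+ct_e-\theta,\qquad W_e=2w(e)-2(v-1). \tag{3}$$
Put $\phi_e=s_eh_e(s)$. If $s$ is a memory, then every $\phi_e\ge0$, with strict inequality on edges. Thus every edge $f$ and non-edge $g$ of a memory satisfy
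$$0<\phi_f+\phi_g=2a\,(w(f)-w(g))+2c. \tag{4}$$
For a graph with positive gap, let $I=[\max_gW_g,\ \min_fW_f]$, where $g$ runs over non-edges and $f$ over edges. This interval has length $2\Delta$ and lies at distance $2\Gamma$ from $0$.

**Lemma 1.** *Let $G$ be a nontrivial graph with $m$ edges.*

*(a) The mean of $w$ is at least $4m/v$ on edges and at most $4m/v$ on non-edges.*

*(b) If $\Delta>0$, then $G$ is determined by its degree sequence among graphs with positive gap. Each degree other than $0$ and $v-1$ that occurs in $G$ occurs at least $\Delta$ times.*

*(c) If $G$ is a memory of a three-parameter network with $y\le2x$, then $\Delta>0$. Such a network has at most $v^v$ nontrivial memories.*

*Proof*: (a) The mean over all pairs is $4m/v$. The mean over edges is $\sum_i(\deg i)^2/m$, which is at least $4m/v$ by Cauchy–Schwarz.

(b) The edges are the $m$ pairs with the largest values of $w$, which gives the first claim. Suppose $0<\deg j<v-1$. Let $k$ be a neighbor of $j$ of least degree and $l$ a non-neighbor of greatest degree. Then $\deg k-\deg l\ge\Delta$, so at least $\Delta$ vertices $j'\notin\{k,l\}$ are adjacent to $k$ and not to $l$. Since adjacency is monotone in degree, each such $j'$ has the same neighbors as $j$ outside $\{j,j'\}$. Hence $\deg j'=\deg j$.

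(c) Here $c\le0$, so (4) gives $a(w(f)-w(g))>0$ for all $f$ and $g$. Part (a) rules out $a<0$. The count follows from (b). ∎

## II. Robust storage

Our constructions use the invariant networks $\mathcal H(\kappa,\theta)$ with threshold $\theta$ and weights
$$J_{ef}=\mathbf 1\{|e\cap f|=d-1\}-\kappa\qquad(e\ne f).$$
The majority network is $\mathcal H(0,0)$.

**Proposition 1.** *For each $k\ge1$ there are a number $\kappa$ and a closed family $X$, both independent of $p$, with the following property. If $k\le c_1\sqrt{v/\ln v}$ for a suitable constant $c_1=c_1(d,p)>0$, then $|X|\ge\frac14(ke^{-4d})^r$. Moreover, every member of $X$ is then a memory of $\mathcal H(\kappa,0)$ that one pass recovers from its $p$-corruption with probability $1-o(1)$.*

The proof uses the following criterion for recall.

**Lemma 2.** *Suppose $\rho\Lambda\ge12d\sqrt{pv\ln v}$ and $|\kappa|\sqrt n=o(\Lambda)$. Suppose also that*
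$$s_e\left(W_e(s)-\kappa M(s)-\theta/\rho'\right)\ge\Lambda\qquad\text{for all }e\text{ and all }\rho'\in[\rho,1].$$
*Then $s$ is a memory of $\mathcal H(\kappa,\theta)$, and one pass recovers it from its $p$-corruption with probability $1-o(1)$, uniformly in $s$.*

*Proof*: We have
$$h_e(t)=(W_e(t)-dt_e)-\kappa M(t)+\kappa t_e-\theta .$$
The case $\rho'=1$ shows that $s$ is a memory.

Let $t$ be the $p$-corruption of $s$. The mean of $t^{(\tau)}$ is $\rho_\tau s$, where $\rho_\tau=\tau+(1-\tau)\rho\in[\rho,1]$. Given $\tau_e$, the first bracket evaluated at $t^{(\tau_e)}$ is a sum of at most $dv$ independent terms, each of variance at most $4p$. By Bernstein's inequality, it deviates from its mean by more than $\rho\Lambda/3$ with probability at most $v^{-2d+o(1)}$. A union bound covers all $e$.

Next, $t^{(\tau)}_f\ne s_f$ exactly when $\tau_f\mathbf 1\{t_f\ne s_f\}>\tau$. Apply DKW to these variables, separately for the present and the absent hyperedges. Since $|\kappa|\sqrt n=o(\Lambda)$, with probability $1-o(1)$ we get
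$$\sup_\tau|\kappa|\,\bigl|M(t^{(\tau)})-\rho_\tau M(s)\bigr|\le\rho\Lambda/3 .$$
On these events, $s_eh_e(t^{(\tau_e)})\ge\rho\Lambda/3-d-|\kappa|>0$ for every $e$. The same estimates at $\tau=0$ handle a parallel pass. ∎

*Proof of Proposition 1*: Put $\nu=1/(d-1)$ and expand $(1-z)^{-\nu}=\sum_jq_jz^j$. The $q_j$ are positive and nonincreasing. Their partial sums are
$$A_j=q_0+\dots+q_{j-1}=\prod_{i=1}^{j-1}(1+\nu/i),$$
and they satisfy
$$j\le A_j^{d-1}\le\frac{2(d-1)j}{d}. \tag{5}$$
The lower bound follows from $(1+\nu/i)^{d-1}\ge1+1/i$. For the upper bound, note that $(d-1)\ln(1+\nu/i)$ is the mean of $1/z$ on $[i,i+\nu]$. By convexity, this is at most the mean on the interval of length $1$ with the same center. Summing over $i$ gives $A_j^{d-1}\le(2j+\nu-1)/(1+\nu)$, which implies (5).

Give the $(d-1)$-sets $S$ independent labels $\ell_S\in\{0,\dots,k-1\}$, with $\mathbb P(\ell_S=j)=q_j/A_k$. Define a hypergraph by
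$$s_e=+1\iff\sum_{S\subset e}\ell_S\le k-1 .$$
The $(d-1)$th power of $(1-z)^{-\nu}$ is $(1-z)^{-1}$. Hence a sum of $d-1$ labels takes each value in $\{0,\dots,k-1\}$ with the same probability $A_k^{1-d}$.

Put $v'=v-d+1$ and $\gamma=2v'A_k^{1-d}$, so that $\gamma\ge v'/k$ by (5). The $v'$ hyperedges containing $S$ share no label other than $\ell_S$. They are therefore independent given $\ell_S$, and
$$\mathbb E[D_S\mid\ell_S]=\gamma(k-\ell_S)-v' . \tag{6}$$

We now choose $\kappa$. Let $T=\gamma\left((d-1)k+\tfrac12\right)-dv'$, which is positive by (5). Comparing the coefficients of $z^{k-1}$ in $(1-z)^{-\nu-2}$ and $(1-z)^{-\nu-1}$ gives
$$\mathbb E(k-\ell_S)=\frac{k+\nu}{1+\nu}=\frac{(d-1)k+1}{d}.$$
It follows that $dv'\,\mathbb EM/n=\mathbb EW_e=T+\gamma/2$. So $\kappa=T/\mathbb EM$ lies in $[0,dv/n]$, and $\kappa\sqrt n=O(1)$. One label changes $M$ by at most $2v$, so Efron–Stein gives $\operatorname{Var}(\kappa M)=O(rv^4/n^2)=O(v)$.

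Let $Q=2\sqrt{dv\ln v}$. Call a labeling *good* if $|\kappa M-T|\le Q$ and every $D_S$ with $|S|=d-1$ is within $Q$ of (6). By the inequalities of Chebyshev and Hoeffding, a labeling is good with probability $1-o(1)$. Let $X$ be the family of hypergraphs given by good labelings. It is closed, and each of its members satisfies
$$\Bigl|\,W_e-\kappa M-\gamma\Bigl(k-\tfrac12-\sum_{S\subset e}\ell_S\Bigr)\Bigr|\le(d+1)Q .$$
For small $c_1$ we have $(d+1)Q\le\gamma/4$, and Lemma 2 applies with $\Lambda=\gamma/4$ and $\theta=0$.

It remains to count. Since $2Q<\gamma$, a good labeling can be read off from the numbers $D_S$ of its hypergraph. So $|X|$ is the number of good labelings. By (5), $\mathbb P(\ell_S+1\le z)\le(2z/k)^\nu$, whence
$$\mathbb E\ln\frac{k}{\ell_S+1}\le\int_0^\infty(2e^{-z})^\nu\,dz\le2d .$$
By Markov's inequality, $\sum_S\ln\frac k{\ell_S+1}\le4dr$ with probability at least $1/2$. Monotonicity of the $q_j$ gives $\mathbb P(\ell_S=j)\le1/(j+1)$, so each labeling with this property has probability at most $(e^{4d}/k)^r$. The good ones among them have total probability at least $1/4$, and the bound on $|X|$ follows. ∎

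## III. Averaging in the presence of noise

Set
$$\lambda=\frac{\rho(3-\rho)}2\in(0,1),\qquad\beta=\frac{p\rho}{64},\qquad\epsilon_0=\frac{\beta^2}4 .$$
Let $X$ be a closed family of memories of an arbitrary network, with at least one nontrivial member. Suppose one pass recovers each member from its $p$-corruption with probability at least $1-\epsilon$, where $\epsilon\le\epsilon_0$.

Every neuron takes both values on $X$, so no row $J_e$ vanishes. Divide $J_e$ and $\theta_e$ by $\|J_e\|_2$. This preserves the dynamics. It may destroy the symmetry of $J$, which this section does not use.

Each of the $v!$ relabelings of the rescaled network has the same recall guarantee on $X$. Their average is an invariant network with $\sigma\le1$, and the members of $X$ are among its memories. We call it the *normalized average*.

**Proposition 2.** *Let $s\in X$, and put $\mu_e=s_eh_e(\lambda s)$ in the normalized average.*

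*(i) For every $e$, $\mu_e\ge p/2$.*

*(ii) There is a collection $\mathcal E(s)$ of fewer than $v^{1/4}$ sets of size $d-1$ such that*
$$\mu_e\ge\tfrac1{16}|a|\sqrt{pv\ln v} \tag{7}$$
*unless all $(d-1)$-subsets of $e$ belong to $\mathcal E(s)$.*

*(iii) If $\epsilon\to0$ as $v\to\infty$, then $|R|/\sqrt n=o(\min_e\mu_e)$.*

We need two lemmas. For $\|\eta\|_\infty\le p$, let $P_\eta$ be the product law on $\{\pm1\}^n$ with mean $\rho s+\eta$. It flips each bit of $s$ with a probability in $[p/2,3p/2]$, and $P_0$ is the law of the $p$-corruption. Both parts of the first lemma are standard. Part (b) is the second-moment method for mixtures from hypothesis testing [12].

**Lemma 3.** *(a) Let $t$ have independent $\pm1$ coordinates, each taking both values with probability at least $p_0$. Then every affine function $\psi$ satisfies $\mathbb P(\psi(t)\le\mathbb E\psi(t))\ge p_0/8$.*

*(b) Let $\eta_1,\dots,\eta_m$ have disjoint supports, with $\|\eta_i\|_\infty\le p$ and $\|\eta_i\|_2\le K$. Let $F$ be an event, which may also depend on the update order. If $P_{\eta_i}(F)\ge\pi$ for all $i$, then*
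$$P_0(F)\ge\frac{\pi^2}{1+e^{K^2/(2p)}/m}.$$

*Proof*: (a) Let $Z=\psi(t)-\mathbb E\psi(t)$, which we may assume is not identically zero. Expanding the fourth power gives $\mathbb EZ^4\le(2/p_0)(\mathbb EZ^2)^2$. Hölder's inequality then gives $(\mathbb E|Z|)^2\ge(p_0/2)\,\mathbb EZ^2$. Finally,
$$\tfrac14(\mathbb E|Z|)^2=(\mathbb EZ_-)^2\le\mathbb P(Z<0)\,\mathbb EZ^2 .$$

(b) The density of $P_{\eta_i}$ with respect to $P_0$ is
$$L_i=\prod_e\left(1+\eta_{i,e}\,\frac{t_e-\rho s_e}{1-\rho^2}\right).$$
Since $1-\rho^2\ge2p$, we have $\mathbb E_0L_i^2\le e^{K^2/(2p)}$. Disjointness of the supports gives $\mathbb E_0L_iL_j=1$ for $i\ne j$. Now apply Cauchy–Schwarz to $\pi\le\mathbb E_0[\mathbf 1_F\cdot\frac1m\sum_iL_i]$. ∎

**Lemma 4.** *Let $s$ be a memory of a network whose weights need not be symmetric. Let $\eta_1,\dots,\eta_m$ have disjoint supports, with $\|\eta_i\|_\infty\le p/2$ and $\|\eta_i\|_2\le K$. Suppose that for each $i$ some neuron $e$ has $s_eh_e(\lambda s+\eta_i)<0$. Then one pass fails to recover $s$ from its $p$-corruption with probability at least*
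$$\frac{\beta^2}{1+e^{2K^2/p}/m}.$$

*Proof*: Fix $i$ and the corresponding $e$. Put $\eta'=\eta_i/(1-\rho/2)$, so that $\|\eta'\|_\infty\le p$ and $\|\eta'\|_2\le2K$. The affine function
$$\tau\mapsto s_eh_e\bigl(\tau s+(1-\tau)(\rho s+\eta')\bigr)$$
is negative at $\tau=\rho/2$, where the argument of $h_e$ is $\lambda s+\eta_i$. It is nonnegative at $\tau=1$. Hence it is negative on $[0,\rho/2]$.

Under $P_{\eta'}$, this function is the mean of $s_eh_e(t^{(\tau)})$ given $\tau_e=\tau$. For $\tau\le\rho/2$, Lemma 3(a) with $p_0=p/4$ shows that $s_eh_e(t^{(\tau)})<0$ with probability at least $p/32$. So either kind of pass fails with $P_{\eta'}$-probability at least $(\rho/2)(p/32)=\beta$. Lemma 3(b) completes the proof. ∎

*Proof of Proposition 2*: (i) In each relabeled network, apply Lemma 4 with $m=1$ and $\eta_1=-(p/2)s_eJ_e$. If $s_eh_e(\lambda s)<p/2$, the failure probability is at least $\beta^2/3>\epsilon_0$. So the inequality holds in each relabeled network, and therefore in their average.

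(ii) Let $\mathcal E(s)$ consist of the $(d-1)$-sets contained in some $e$ that violates (7). Suppose it has $m=\lceil v^{1/4}\rceil$ distinct members $S_i$. Choose violators $e_i\supset S_i$, which need not be distinct.

Let $F_i$ be the set of neurons other than $e_i$ that contain $S_i$ and no other $S_j$. The $F_i$ are disjoint. Two distinct $(d-1)$-sets lie in at most one common $d$-set, so $v/2\le|F_i|\le v$. Put
$$K=\tfrac14\sqrt{p\ln v},\qquad\eta_i=-s_{e_i}\operatorname{sgn}(\omega_{d-1})\,\frac K{\sqrt v}\,\mathbf 1_{F_i},$$
where $\omega_{d-1}$ is the weight in the normalized average.

Consider the $m$ numbers $s_{e_i}h_{e_i}(\lambda s+\eta_i)$ in any one relabeled network. We have $e^{2K^2/p}=v^{1/8}$. If at least $v^{1/8}$ of these numbers were negative, Lemma 4 applied to those indices would give failure probability at least $\beta^2/2>\epsilon_0$. So fewer than $v^{1/8}$ are negative. Each is at least $-K$, by the proof of (i) and because rows have norm $1$. Their mean is therefore at least $-Kv^{-1/8}=o(1)$.

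Averaging over relabelings gives
$$\frac1m\sum_i\mu_{e_i}\ge\tfrac18|\omega_{d-1}|\sqrt{pv\ln v}-o(1).$$
By (2), we may replace $\omega_{d-1}$ by $a$ here. By (i), the $o(1)$ term is smaller than every $\mu_{e_i}$. So some $e_i$ satisfies (7), a contradiction.

(iii) Fix any $K$. Apply Lemma 4 with $m=1$ and $\eta_1=\pm K\mathbf 1/\sqrt n$ in each relabeled network, and average. Once $\epsilon$ is small enough, this gives $\mu_e\ge K|R|/\sqrt n$ for every $e$. ∎

## IV. Proofs of Theorems 1, 2

For the converses, we work in the normalized average and set
$$u_e(s)=\sum_{S\subsetneq e}b_{|S|}D_S(s)-\theta/\lambda .$$
By (1), $\mu_e/\lambda=s_eu_e(s)+c$. Since $c=o(1)$ and $\mu_e\ge p/2$, every $s\in X$ satisfies
$$s_eu_e(s)\ge\frac{\mu_e}{2\lambda}>0. \tag{8}$$

*Proof of Theorem 2*: Proposition 1 with $k=\lfloor c_1\sqrt{v/\ln v}\rfloor$ gives the lower bound. Taking $k=\lfloor\sqrt v/\ln v\rfloor$ gives the last assertion.

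For the upper bound, we may assume that $X$ has a nontrivial member. Put $L=\sqrt{pv\ln v}/(32d)$, and record the following data for each $s\in X$:

1. the numbers $D_S(s)$ for $|S|\le d-2$;
2. the collection $\mathcal E(s)$, and the numbers $D_S(s)$ for $S\in\mathcal E(s)$;
3. the numbers $\lfloor D_S(s)/L\rfloor$ for all $|S|=d-1$.

Suppose $s,s'\in X$ have the same data and $s_e\ne s'_e$. By (8), $u_e(s)$ and $u_e(s')$ are nonzero and have opposite signs. If all $(d-1)$-subsets of $e$ were in $\mathcal E(s)$, these two numbers would be equal. So (7) holds for $s$ at $e$, and (8) gives
$$|u_e(s)-u_e(s')|>|u_e(s)|\ge d|a|L .$$
But items 1 and 3 imply $|u_e(s)-u_e(s')|\le d|a|L$. This contradiction shows that the data determine $s$.

Items 1 and 2 take at most $\exp(O((v^{d-2}+v^{1/4})\ln v))=e^{o(r)}$ values, and item 3 takes at most $(2v/L+2)^r$ values. Hence $|X|\le(C_2v/\ln v)^{r/2}$. ∎

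*Proof of Theorem 1 (necessity)*: Suppose the failure probability at some $p$ tends to zero. Here $u_e=aW_e+yM-\theta/\lambda$. By (8), $a(w(f)-w(g))>0$ for every edge $f$ and non-edge $g$. Lemma 1(a) gives $a>0$, and so $\Delta>0$. For an edge $f$ with $w(f)=w_+$ and a non-edge $g$ with $w(g)=w_-$, we have
$$2a\Delta=u_f-u_g\ge\frac{\mu_f}{2\lambda}. \tag{9}$$
By Proposition 2(i), $a\Delta\ge p/8$. Then (2) gives $\Delta=\Omega(\sqrt v)$.

An edge $ij$ with $w(ij)=w_+$ has an endpoint, say $j$, of degree less than $v-1$. Indeed, if both endpoints had degree $v-1$, the edge from $i$ to a vertex of smaller degree would have a smaller value of $w$. By Lemma 1(b), $\Omega(\sqrt v)$ vertices have the same degree as $j$. One of them, $j'$, is different from $i$ and has $\{j'\}\notin\mathcal E(s)$. Then $f=ij'$ is an edge with $w(f)=w_+$ that satisfies (7), and (9) becomes
$$\Delta\ge\frac{\sqrt{pv\ln v}}{64\lambda}. \tag{10}$$

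We turn to the offset. By (8), the point $(\theta/\lambda-yM)/a$ lies in $I$. Since $s$ is a memory, (3) shows that $(\theta-yM)/a$ lies within $|c|/a=o(\Delta)$ of $I$. Subtracting the two points gives
$$\frac{|\theta|}a\le\frac{3\lambda}{1-\lambda}\,\Delta .$$
Next, $R=2(v-2)a+(n-1)y$. Proposition 2(iii) and (9) give $|R|/\sqrt n=o(a\Delta)$, whence $|y|v=o(a\Delta)$. Therefore
$$2\Gamma\le\frac{|\theta|+|yM|+|c|}{a}\le\frac{3\lambda}{1-\lambda}\,\Delta+o(\Delta)\left(1+\frac{|M|}v\right). \tag{11}$$
Inequalities (10) and (11) give the conditions for positive index. If the index is $1/2$, they hold for values of $p$ arbitrarily close to $1/2$, and hence for arbitrarily small $\lambda$. This gives the stronger conditions. ∎

*Proof of Theorem 1 (sufficiency)*: Under the first pair of conditions, $2\Gamma\le A\Delta+\chi\Delta|M|/v$ for a constant $A$ and a sequence $\chi\to0$. Choose $|\kappa|\le\chi\Delta/v$ so that $\kappa M$ lies within $A\Delta$ of $I$. Choose $\theta$ so that $\kappa M+\theta$ is the midpoint of $I$. Then $|\theta|\le(A+1)\Delta$. For all sufficiently small $p$, Lemma 2 applies with $\Lambda=\Delta/2$.

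Under the second pair of conditions, take $\chi\to0$ such that
$$2\Gamma\le\chi\Delta(1+|M|/v)\qquad\text{and}\qquad\chi\Delta\ge\sqrt{v\ln v}.$$
Choose $|\kappa|\le\chi\Delta/v$ so that $\kappa M$ lies within $\chi\Delta$ of $I$. Put $\Lambda=\sqrt\chi\,\Delta$, and let $I'$ be $I$ shortened by $\Lambda$ at each end. Choose $\theta$ so that $\kappa M+\theta$ is the point of $I'$ nearest to $\kappa M$.

Then $|\theta|\le2\Lambda=o(\Delta)$. If $\theta\neq0$, the point $\kappa M+\theta$ is an endpoint of $I'$, and enlarging $|\theta|$ moves it into $I'$. So for each fixed $p<1/2$ and large $v$, we have $\kappa M+\theta/\rho'\in I'$ for all $\rho'\in[\rho,1]$. Lemma 2 applies again. ∎

## V. Iterated dynamics

In this section $d=2$. Following [9], put
$$\Phi(t,t')=t^\top Jt'-\theta^\top(t+t').$$
This function is symmetric in its arguments, and the parallel update of $t'$ maximizes $\Phi(\cdot,t')$ over states. So its value on consecutive iterates never decreases. If the iterates of $t$ reach a memory $s$, it follows that $\max_{t'}\Phi(t',t)\le\Phi(s,s)$. Subtracting $\Phi(s,t)$ from both sides and dividing by $2$ gives
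$$\sum_e\bigl(s_eh_e(t)\bigr)_-\le\tfrac12(s-t)^\top h(s)\le H,\qquad\text{where }H=\sum_e\phi_e . \tag{12}$$

Let $\beta_K=(p/16)^2/(1+e^{K^2/(2p)})$. Call $\eta$ *admissible* if $\|\eta\|_\infty\le p$ and $\|\eta\|_2\le K$. By Lemma 3, every affine $\psi$ and admissible $\eta$ satisfy
$$P_0\bigl(\psi(t)\le\psi(\rho s+\eta)\bigr)\ge\beta_K. \tag{13}$$

**Lemma 5.** *Let $s$ be a robust memory, with $\epsilon<\beta_K/2$. Let $\eta$ be admissible, and for each neuron $e$ let $\eta^e$ be admissible. Then*
$$\sum_e\bigl(s_eh_e(\rho s+\eta)\bigr)_-\le H\qquad\text{and}\qquad\sum_e\bigl(s_eh_e(\rho s+\eta^e)\bigr)_-\le\frac{2H}{\beta_K}.$$

*Proof*: Let $\psi(t)=H+\sum_e s_eh_e(t)$, where the sum is over those $e$ with $s_eh_e(\rho s+\eta)<0$. If the first inequality fails, then $\psi(\rho s+\eta)<0$. By (13), inequality (12) then fails with probability at least $\beta_K$, contradicting robustness.

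For the second inequality, call its summands $z_e$ and their sum $Z$. By (13), each event $F_e=\{(s_eh_e(t))_-\ge z_e\}$ has probability at least $\beta_K$. The variable $\sum_ez_e\mathbf 1_{F_e}$ is at most $Z$ and has mean at least $\beta_KZ$. It is therefore at least $\beta_KZ/2$ with probability at least $\beta_K/2>\epsilon$. Comparison with (12) gives $\beta_KZ/2\le H$. ∎

*Proof of Theorem 3(a)*: Take $K=\max(50,7/\delta)$ and $\epsilon<\beta_K/2$. In Lemma 5, the left sides are convex in $(J,\theta)$ and $H$ is linear. Both inequalities therefore pass to the average of the network over relabelings, this time taken without rescaling rows. This average is a three-parameter network with $G$ as a memory, and it has $\sigma>0$ because $G$ is nontrivial. We work in this network, where
$$h_e(\rho s+\eta)=\rho h_e(s)-2p\theta+(J\eta)_e .$$

Let $m'\ge\delta v^{3/2}$ be the smaller of the numbers of edges and non-edges. Take $\eta=\pm K\mathbf 1/\sqrt n$, with the sign chosen so that the constant $-2p\theta+(J\eta)_e$ has absolute value $2p|\theta|+K|R|/\sqrt n$. This constant opposes $s_e$ at $m'$ or more neurons. The first inequality of Lemma 5 gives
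$$2p|\theta|+K|R|/\sqrt n\le2H/m'. \tag{14}$$
The vectors $\eta^e=-Ks_eJ_e/\sigma$ are admissible because $|x|,|y|\le\sigma/\sqrt v$. The second inequality of Lemma 5 and (14) give
$$K\sigma\le2H/m'+(1+2/\beta_K)\,H/n. \tag{15}$$

Suppose first that $a\le0$. Average (4) over $f$ and $g$ and use Lemma 1(a). The mean of $\phi$ on edges plus its mean on non-edges is at most $2c$. Hence $H\le2cn\le6n\sigma/\sqrt v$. Now (15) gives $K\le6/\delta+o(1)$, which is false. So $a>0$.

Suppose next that $\Delta\le0$. Then (4) forces $c>0$, so $x=-(a+c)$ and $y=-(2a+c)$ are both negative. It follows that $|R|\ge n|y|/2$. By (4), every $\phi_e\le2v|y|$, and so $H\le2nv|y|$. The second term of (14) now gives
$$m'\le8v\sqrt n/K\le n/4 ,$$
so $|M|\ge n/2$. By (3), $|\theta|\ge|y|(n/2-3v)$. The first term of (14) then gives $m'=O(v)$, a contradiction. Hence $\Delta>0$. ∎

For part (b) we need one more lemma. Say that a vertex *distinguishes* two other vertices if it is adjacent to exactly one of them.

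**Lemma 6.** *There is a constant $c_0=c_0(p)>0$ with the following property. Let $G$ be a nontrivial robust memory of a three-parameter network, with $\epsilon<\beta_5$. Then $|y|<|a|$. Moreover, any two vertices of $G$ are distinguished either by no vertex or by at least $c_0\sqrt v$ vertices.*

*Proof*: Suppose $|y|\ge|a|$. Then $y\ne0$, since $J\ne0$. By (3), every $h_e(t)$ is within $3v|y|$ of $yM(t)-\theta$. Apply (13) with $K=5$ and $\eta=\pm5\cdot\mathbf 1/\sqrt n$. With probability at least $\beta_5$, we obtain
$$|yM(t)-\theta|\ge5\sqrt n\,|y|>3v|y| .$$
On this event the first iterate is trivial, and by invariance so are all later ones. This contradicts robustness. Hence $|y|<|a|$, and so $|c|<3|a|$.

Let $B\ne\emptyset$ be the set of vertices distinguishing $1$ and $2$, and suppose $|B|<c_0\sqrt v$. Exchanging the vertices $1$ and $2$ turns $s$ into a different robust memory $s'$. Let $t$ be the $p$-corruption of $s$. Obtain $t'$ from $t$ by exchanging $t_{1j}$ and $t_{2j}$ for $j\in B$ only. Then $t'$ is distributed as the $p$-corruption of $s'$. We show that the first iterates of $t$ and $t'$ have similar laws.

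Let $U$ be the set of $j\notin B\cup\{1,2\}$ with $t_{1j}\ne t_{2j}$. With probability $1-o(1)$ we have $|U|\ge pv/2$. Condition on such a set $U$, and on all entries of $t$ except $t_{1j},t_{2j}$ for $j\in U$. The signs $t_{1j}=-t_{2j}$ for $j\in U$ are then independent and uniform.

The quantities $M$, $D_1+D_2$, and $D_j$ for $j\ge3$ are now fixed, and they agree for $t$ and $t'$. The two values of $D_1$ differ by a fixed even integer of absolute value at most $2|B|$. By (3), the only updates not yet determined are those at the pairs $1j$ and $2j$ with $j\ge3$.

Since $|c|<3|a|$, the update at $1j$ is determined by $D_1$ alone, except for at most $7$ values of $D_1$. The same holds at $2j$. Let $C(z)$ be the set of $j$ for which $z$ is exceptional at $1j$ or $2j$. Each $j$ lies in at most $14$ of these sets. Define the *record* of an input to be $D_1$ together with the entries at $1j$ and $2j$ for $j\in C(D_1)$. The first iterate is the same function of the record for $t$ and for $t'$.

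Call $z$ *typical* if
$$C(z)\cap B=\emptyset,\qquad|C(z)\cap U|\le|U|/2,\qquad|z-\mathbb ED_1(t)|\le4\sqrt v .$$
At most $14|B|+28$ values violate one of the first two conditions, and each has probability $O(v^{-1/2})$. By Chebyshev's inequality, $D_1(t)$ is therefore atypical with probability at most $1/16+O(|B|/\sqrt v)$.

For typical $z$, a record with $D_1=z$ is specified by the signs on $C(z)\cap U$. Its probability is $2^{-|C(z)\cap U|}$ times a point probability for a sum of at least $pv/4$ uniform signs. Passing from $t$ to $t'$ moves that point by at most $|B|$ steps of size $2$. Consecutive point probabilities of such a sum differ by $O(1/v)$. Sum over the signs and over the $O(\sqrt v)$ typical values of $z$, and then remove the conditioning. The total variation distance between the two first iterates is at most
$$1/16+O(|B|/\sqrt v)+o(1),$$
which is less than $1/2$ when $c_0$ is small. But the basins of $s$ and $s'$ are disjoint, so robustness forces this distance to be at least $1-2\epsilon>1/2$. ∎

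*Proof of Theorem 3(b)*: Decreasing $\delta$ only strengthens part (a), so we may assume $\delta\le c_0/10$. Our choice of $\epsilon$ satisfies $\epsilon<\beta_5$. Let $G$ be a nontrivial robust memory. By invariance, all its copies are robust, and by Lemma 6, $|y|<|a|$.

Suppose $a<0$. The proof of part (a) then shows that $G$ has fewer than $\delta v^{3/2}$ edges or fewer than $\delta v^{3/2}$ non-edges. By (4), $w(f)-w(g)<3$ for every edge $f$ and non-edge $g$. This property and the relation of distinguishing are both preserved by complementation, so we may assume that $G$ has few edges.

By Lemma 1(a), some non-edge has $w(g)<4\delta\sqrt v$. Every degree is then less than $4\delta\sqrt v+3$, so any two vertices are distinguished by fewer than $c_0\sqrt v$ others. By Lemma 6 they are distinguished by none. This makes $G$ trivial, a contradiction.

Hence $a>|y|$, so $c=-2a-y<0$, and $\Delta>0$ by Lemma 1(c). In a graph with positive gap, vertices $i$ and $j$ are distinguished by exactly $|\deg i-\deg j|$ others. By Lemma 6, $G$ has at most $\sqrt v/c_0+1$ distinct degrees. There are at most $2^v(\sqrt v/c_0+1)^v$ such degree sequences, and by Lemma 1(b) each determines at most one graph with positive gap. Adding the two trivial graphs, there are at most $(Cv)^{v/2}$ robust memories. ∎
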